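# Convergence and Nonconvergence of the Levenberg–Marquardt Algorithms with Adaptive Momentum

Claude

*Autonomous unpublished manuscript*

**Abstract—Ampazis and Perantonis introduced two Levenberg–Marquardt (LM) training algorithms with adaptive momentum, LMAM and OLMAM. They gave a convergence result for the first and left the second open. We show that OLMAM, as published, is not globally convergent: for a single sigmoid neuron, it converges to a nonstationary point from a set of initial weights of positive measure. We then characterize the step sizes that repair it. Let ξ be the cosine between the OLMAM step and the LM step, and let the ratio of their lengths be a continuous function ψ(ξ) ∈ (0,1], both measured in the LM metric. Consider problems with Lipschitz gradient, bounded Jacobian and uniformly positive definite LM matrices. The gradients tend to zero on all such problems if and only if ψ(ξ)/ξ is bounded, and in that case O(ε⁻²) epochs give a gradient of norm at most ε. For LMAM we weaken the original hypotheses. For analytic residuals we prove, with no further assumption, that its weights either tend to infinity or converge to a stationary point.**

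**Index Terms—Conjugate directions, feedforward neural networks, global convergence, Levenberg–Marquardt method, momentum, nonlinear least squares.**

## I. Introduction

The training of a feedforward network with a quadratic cost is a nonlinear least squares problem, and for networks of moderate size the Levenberg–Marquardt (LM) method is a standard way of solving it [2]. Ampazis and Perantonis [1] added to the LM step a momentum term derived from a constrained optimization problem. Their first algorithm, LMAM, has two fixed parameters. The second, OLMAM, adapts both, so that successive steps are exactly conjugate and each is a fixed fraction of the LM step in length. Both performed well on difficult benchmarks, and the momentum rule has been taken up in later work, for example [3].

The main theoretical result of [1] is that the gradients generated by LMAM tend to zero. It assumes a Lipschitz gradient and bounded condition numbers of the LM matrices, neither of which is automatic for networks with hidden layers. It also relies on an informal argument for the second Wolfe condition. Convergence of OLMAM was posed as an open question, and to our knowledge it has remained so.

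The theory of related methods has since advanced. LM methods without momentum reach a gradient of norm $\varepsilon$ in $O(\varepsilon^{-2})$ iterations [4]–[6]. The same order holds for momentum methods whose directions are safeguarded to be gradient related [7]. An inertial LM method converges under a tangential cone condition and restrictions on the inertia [8]. These results do not cover OLMAM, whose steps can be almost orthogonal to the gradient. Conjugate gradient methods can be analyzed without sufficient descent [9], and they also have known counterexamples [10], [11]. That work concerns exact or Wolfe line searches, whereas OLMAM backtracks on a damping parameter that changes the direction as well as the length of the step.

Our aim is to settle the open question and to strengthen the convergence theorem of [1]. The results are as follows.

1) *Published OLMAM fails.* It converges to a nonstationary point with positive probability on a sigmoid neuron with two patterns (Theorem 5). The same mechanism operates near every zero-residual solution with injective Jacobian of a $C^3$ problem in at least two variables, for as long as the published update is defined (Theorem 4).

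2) *There is an exact condition for repairing it.* Within the family of step sizes and the class of problems described in the abstract, convergence is equivalent to $\psi(\xi)=O(\xi)$ (Theorem 2). No angle test or line search is needed. Theorem 3 adds convergence of bounded weight sequences for analytic residuals and a positive damping floor. It also gives a local rate for $\psi(\xi)=c\xi$ at zero-residual solutions with injective Jacobian.

3) *LMAM needs less than was assumed.* Theorem 1 contains the result of [1]. It gives an $O(\varepsilon^{-2})$ bound when the gradient is Lipschitz and the Jacobian is bounded. For every sigmoid network, it shows that the weights either tend to infinity or converge to a stationary point.

Section II fixes the LM framework, and Sections III and IV put the two algorithms in geometric form. Section V contains the convergence theorems, Section VI analyzes the failure of the published step size, and Section VII concludes.

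## II. LM Algorithm

Let $r:\mathbb R^n\to\mathbb R^m$ be the vector of residuals, assumed continuously differentiable, and let

$$E(w)=\tfrac12\|r(w)\|^2. \tag{1}$$

For a feedforward network with activation $f(s)=1/(1+e^{-s})$, the map $r$ is real analytic. We write $J$ for its Jacobian, $g=\nabla E=J^Tr$, $G=J^TJ$, and $H=\nabla^2E$ when this exists. A subscript $t$ denotes evaluation at the weights $w_t$ of epoch $t$. The level set $\{w:E(w)\le E_0\}$ is denoted by $\mathcal L$.

For a damping value $\mu>0$, put

$$B=G_t+\mu I,\qquad p=-B^{-1}g_t,\qquad I_{GG}=g_t^TB^{-1}g_t=\|p\|_B^2, \tag{2}$$

where $\|x\|_B^2=x^TBx$. Thus $p$ is the LM step. We often use the fact that $\beta I\preceq B\preceq\Lambda I$ implies

$$\|g_t\|^2/\Lambda\le I_{GG}\le\|g_t\|^2/\beta,\qquad \beta\|d\|^2\le\|d\|_B^2\le\Lambda\|d\|^2. \tag{3}$$

A *trial* computes a descent step $d$ from $\mu$, with all quantities that depend on $B$ evaluated at that $\mu$. As in [1, eq. (20)], it is accepted if $E(w_t+d)<E_t+0.1\,g_t^Td$, that is, if

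$$R(d):=E(w_t+d)-E_t-g_t^Td<0.9\,|g_t^Td|. \tag{4}$$

Otherwise $\mu$ is multiplied by ten and another trial is made. The accepted quantities are $\mu_t,B_t,d_t$, and $w_{t+1}=w_t+d_t$.

Epoch $0$ starts with a given value $\mu=\nu>0$. Epoch $t+1$ starts with $\mu=\max\{\mu_{\min},\mu_t/10\}$, where $0\le\mu_{\min}\le\nu$. The rule of [1] is $\mu_{\min}=0$, which is allowed unless we say otherwise. If all trials with $\mu\ge\mu_*$ would be accepted at epoch $t+1$, then

$$\mu_t/10\le\mu_{t+1}\le\max\{\mu_t,10\mu_*\}. \tag{5}$$

Likewise $\mu_0\le\max\{\nu,10\mu_*\}$ if this holds at epoch $0$.

A run stops if $g_t=0$, and statements about limits refer to runs that do not stop. We denote by $T_\varepsilon$ the first $t$ with $\|g_t\|\le\varepsilon$.

## III. LMAM Algorithm

LMAM has parameters $\delta P>0$ and $0<\xi<1$. Let $u=p/\|p\|_B$. Let $v$ be the component of $d_{t-1}$ that is $B$-orthogonal to $p$, scaled so that $\|v\|_B=1$. Substitution of [1, eqs. (24), (27), (28)] into the update [1, eq. (19)] gives

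$$d=\delta P\left(\xi u+\sqrt{1-\xi^2}\,v\right). \tag{6}$$

This formula is undefined at $t=0$. It is also undefined when $t\ge1$ and $p$ is parallel to $d_{t-1}$, in which case we call the trial *degenerate*. In both situations, and for both algorithms, we drop the momentum by using $\xi=1$ in that trial. Our negative results do not depend on how degenerate trials are treated.

Every LMAM trial then satisfies

$$\|d\|_B=\delta P,\qquad -g_t^Td\ge\xi\,\delta P\sqrt{I_{GG}}. \tag{7}$$

## IV. OLMAM Algorithm

Put $I_{GF}=g_t^Td_{t-1}$ and $I_{FF}=\|d_{t-1}\|_B^2$. OLMAM uses (6) with

$$\xi=\sqrt{1-\frac{I_{GF}^2}{I_{GG}I_{FF}}} \tag{8}$$

and multiplies $v$ by the sign of $I_{GF}$. These choices give $d^TBd_{t-1}=0$ [1, Sec. IV]. We consider the step sizes

$$\delta P=\psi(\xi)\sqrt{I_{GG}},\qquad \psi:(0,1]\to(0,1]\ \text{continuous}, \tag{9}$$

and call the resulting algorithm OLMAM($\psi$). The published algorithm has $\psi\equiv c$, with $c$ between $1/64$ and $1/8$.

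The $B$-orthogonal projection of $p$ onto the complement of $d_{t-1}$ is $p+(I_{GF}/I_{FF})d_{t-1}$, and its $B$-norm is $\xi\sqrt{I_{GG}}$. Hence a nondegenerate trial with $t\ge1$ is

$$d=\frac{\psi(\xi)}{\xi}\left(p+\frac{I_{GF}}{I_{FF}}\,d_{t-1}\right). \tag{10}$$

Its direction is a variable metric form of Daniel's conjugate direction [12]. A trial without momentum is $d=\psi(1)p$. In all cases

$$\|d\|_B=\psi(\xi)\sqrt{I_{GG}},\qquad -g_t^Td=\xi\psi(\xi)I_{GG}. \tag{11}$$

The choice $\psi(\xi)=c\xi$ simply removes the division by $\xi$ from the published update.

## V. Convergence Issues

We use one result from the literature, the Łojasiewicz inequality [13]. If $E$ is real analytic, then for every $w^*$ there are $C>0$ and $0<\theta<1$ such that, near $w^*$,

$$|E(w)-E(w^*)|^\theta\le C\|g(w)\|. \tag{12}$$

The following consequence is a two-epoch version of an argument of Absil, Mahony and Andrews [14].

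*Lemma 1:* Let $E$ be analytic, and let $w^*$ be an accumulation point of a run. Suppose that, for some $\gamma>0$,

$$E_t-E_{t+2}\ge\gamma\|g_t\|\|d_t\| \tag{13}$$

whenever $t$ is large and $w_t$ is near $w^*$. Then $\sum_t\|d_t\|<\infty$ and $w_t\to w^*$.

*Proof:* The values $E_t$ decrease strictly to $E(w^*)$. Put $\varphi_t=(E_t-E(w^*))^{1-\theta}$, and take a ball of radius $\rho$ about $w^*$ on which (12) and (13) hold. For large $t$ with $w_t$ in the ball, concavity gives

$$\varphi_t-\varphi_{t+2}\ge(1-\theta)\frac{E_t-E_{t+2}}{(E_t-E(w^*))^\theta}\ge\gamma'\|d_t\|,$$

where $\gamma'=(1-\theta)\gamma/C$. Choose a large $s$ with $\|w_s-w^*\|+2\varphi_s/\gamma'<\rho$. The steps from epoch $s$ up to a first exit from the ball would have total length at most $2\varphi_s/\gamma'$. Hence there is no exit, and the whole tail obeys this bound. ∎

We treat LMAM first.

*Theorem 1:* Every epoch of LMAM ends after finitely many trials, and the following statements hold.

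1) Suppose that, for some $K$ and all $t$,
$$\lambda_{\max}(B_t)\le K\,(1+\lambda_{\min}(B_t)). \tag{14}$$
Then $\liminf\|g_t\|=0$. If $g$ is also uniformly continuous on $\mathcal L$, then $g_t\to0$.

2) If $g$ is $L$-Lipschitz on $\mathbb R^n$ and $\|J\|\le M$ on $\mathcal L$, then
$$T_\varepsilon\le\frac{40LE_0}{\xi^2\varepsilon^2}+\frac{10(\sqrt\nu+4M)E_0}{\xi\,\delta P\,\varepsilon}. \tag{15}$$

3) If $r$ is analytic, then either $\|w_t\|\to\infty$, or $w_t$ converges to a stationary point along a path of finite length. In the second case $\mu_t\to\infty$, and the condition number of $B_t$ tends to one.

Condition (14) holds if the condition numbers are bounded, so part 1 contains the theorem of [1]. It also holds if the Jacobians are bounded, however ill-conditioned $B_t$ may be.

*Proof:* By (3) and (7), a trial with $\mu\ge\|J_t\|^2$ satisfies

$$\|d\|\le\delta P/\sqrt\mu,\qquad |g_t^Td|\ge\xi\|g_t\|\|d\|/\sqrt2. \tag{16}$$

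Also $R(d)=o(\|d\|)$, uniformly for $w_t$ in a compact set. Thus each nonstationary point has a neighborhood in which all trials above a common damping threshold are accepted. In particular, every epoch ends.

For part 1, consider separately the cases $\lambda_{\min}(B_t)\ge1$ and $\lambda_{\min}(B_t)<1$. From (3), (7) and (14) we obtain

$$E_t-E_{t+1}\ge\frac{\xi}{10\sqrt{2K}}\,\|g_t\|\min\{\|d_t\|,\delta P\}.$$

The left side is summable. Therefore, for every $\varepsilon>0$,

$$\sum_{t:\ \|g_t\|\ge\varepsilon}\|d_t\|<\infty. \tag{17}$$

If $\liminf\|g_t\|>0$, then (17) shows that $w_t$ converges to a nonstationary point. Since $\delta P^2\le(\|J_t\|^2+\mu_t)\|d_t\|^2$, we get $\mu_t\to\infty$. This contradicts (5) and the common threshold found above.

If $\limsup\|g_t\|>2\varepsilon$, there are infinitely many disjoint stretches of epochs that start with $\|g_t\|>2\varepsilon$ and end at the first iterate with $\|g_t\|<\varepsilon$. Their path lengths tend to zero by (17), which contradicts uniform continuity. This last step is standard in trust region theory [15].

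For part 2, let $\|g_t\|>\varepsilon$ and $\mu\ge\mu_*:=\max\{M^2,(L\,\delta P/(\xi\varepsilon))^2\}$. By (16),

$$R(d)\le\tfrac L2\|d\|^2\le\tfrac12\xi\varepsilon\|d\|<0.9\,|g_t^Td|.$$

Hence $\mu_t\le\max\{\nu,10\mu_*\}$ for $t<T_\varepsilon$. Each of these epochs lowers $E$ by at least

$$\frac{\xi\,\delta P\,\varepsilon}{10\sqrt{M^2+\mu_t}}\ge\frac{\xi\,\delta P\,\varepsilon}{10\left(\sqrt\nu+4M+4L\,\delta P/(\xi\varepsilon)\right)},$$

and (15) follows.

For part 3, suppose that $\|w_t\|$ does not tend to infinity. Let $w^*$ be an accumulation point, and let $M$ bound $\|J\|$ near it. For $w_t$ near $w^*$, (7) and (12) give

$$E_t-E(w^*)\ge E_t-E_{t+1}\ge\frac{\xi\,\delta P\,(E_t-E(w^*))^\theta}{10C\sqrt{M^2+\mu_t}}.$$

Since $\theta<1$, it follows that $\mu_t\to\infty$ along these epochs. Then (16) gives (13), and Lemma 1 yields $w_t\to w^*$ with finite length. The Jacobians are now bounded, so $w^*$ is stationary by part 1. The condition number is eventually at most $1+M^2/\mu_t$. ∎

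We turn to OLMAM($\psi$), for which the decisive quantity is

$$q=\sup_{0<\xi\le1}\frac{\psi(\xi)}{\xi}. \tag{18}$$

Here $\xi_t$ can be arbitrarily small, so a single epoch may achieve almost nothing. If $q$ is finite, however, such an epoch hardly changes the gradient, and conjugacy forces the next direction to be good. Consecutive iterations are also paired in [9], where a line search provides the link between them.

*Lemma 2:* Let $q<\infty$. Suppose that $B_t$ and $B_{t+1}$ have their eigenvalues in $[\beta,\kappa\beta]$ with $\beta>0$, that $\|g_{t+1}-g_t\|\le L\|d_t\|$, and that $qL\le\kappa\beta$. Put

$$\xi_*=\frac1{8\kappa^{3/2}},\qquad \omega(\kappa)=\min_{\xi_*\le\xi\le1}\xi\psi(\xi)>0.$$

Then

$$E_t-E_{t+2}\ge\frac{\omega(\kappa)}{20\kappa\beta}\|g_t\|^2. \tag{19}$$

*Proof:* If $\xi_t\ge\xi_*$, then epoch $t$ alone gives (19), by (3), (4) and (11).

Suppose that $\xi_t<\xi_*$. Since $\|d_t\|\le q\xi_t\|g_t\|/\beta$, we have

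$$\|g_{t+1}-g_t\|\le\kappa\xi_t\|g_t\|\le\|g_t\|/8.$$

By (3) and (11), $|g_t^Td_t|\le\sqrt\kappa\,\xi_t\|g_t\|\|d_t\|$. Consequently

$$|g_{t+1}^Td_t|\le2\kappa\xi_t\|g_t\|\|d_t\|.$$

At the accepted trial of epoch $t+1$ we have $I_{GG}I_{FF}\ge\|g_{t+1}\|^2\|d_t\|^2/\kappa$, and therefore

$$\frac{|I_{GF}|}{\sqrt{I_{GG}I_{FF}}}\le\frac87\cdot2\kappa^{3/2}\xi_t\le\frac27.$$

This trial is thus nondegenerate, and $\xi_{t+1}>0.9>\xi_*$. It lowers $E$ by at least $0.1\,\omega(\kappa)(7/8)^2\|g_t\|^2/(\kappa\beta)$, which gives (19). ∎

Call a problem, together with its starting point, *regular* if there are $L,M,b>0$ such that $g$ is $L$-Lipschitz on $\mathbb R^n$ and

$$\|J\|\le M,\qquad G+\mu_{\min}I\succeq bI\qquad\text{on }\mathcal L.$$

The last condition is automatic when $\mu_{\min}>0$.

*Theorem 2:* Fix $\nu$, $\mu_{\min}$ and a function $\psi$ as in (9). OLMAM($\psi$) gives $g_t\to0$ on every regular problem if and only if $q<\infty$. More precisely:

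1) Let $q<\infty$. On a regular problem every epoch ends. With $\Lambda=M^2+\max\{\nu,10qL\}$ and $C_\psi=40\Lambda/\omega(\Lambda/b)$,
$$\sum_t\|g_t\|^2\le C_\psi E_0,\qquad T_\varepsilon\le1+C_\psi E_0\,\varepsilon^{-2}. \tag{20}$$

2) Let $q=\infty$. There is a regular problem in two variables, with $r\in C^\infty$ and $E$ strongly convex, whose run is infinite, has no degenerate trial, and converges to a nonstationary point.

*Proof of part 1:* By (11), $\mu\|d\|^2\le\|d\|_B^2\le q|g_t^Td|$. Hence

$$R(d)\le\frac{qL}{2\mu}\,|g_t^Td|, \tag{21}$$

and all trials with $\mu\ge qL$ are accepted. By (5), $bI\preceq B_t\preceq\Lambda I$ for all $t$. Now sum (19) with $\beta=b$ and $\kappa=\Lambda/b$. If the run stops with $g_{t+1}=0$, the second case in the proof of Lemma 2 cannot occur at epoch $t$, so (19) holds there with $E_{t+2}:=E_{t+1}$.

*Proof of part 2:* Write $w=(x,y)$ and put $x_1=1-\psi(1)/(1+\nu)\in(0,1)$. Choose a smooth function $\chi$ that has compact support in $\{x>x_1\}$ and equals one near $(1,0)$. Consider

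$$r(x,y)=\big(x,\ y-\eta\chi(x,y)\big),\qquad w_0=(1,\eta),\qquad 0\le\eta\le\eta_0.$$

For small $\eta_0\le x_1/2$, both $J$ and $H$ are uniformly close to $I$. These problems are therefore regular and strongly convex.

At $w_0$ we have $r=(1,0)$ and $J=I$, so the first trial is $d=(x_1-1,0)$. It is accepted for $\eta=0$, and hence for all $\eta\le\eta_0$ if $\eta_0$ is small. Thus $w_1=(x_1,\eta)$.

On $\{x\le x_1\}$ we have $r(w)=w$ and $B=(1+\mu)I$. By (10), nondegenerate steps there are vertical at odd epochs and horizontal at even epochs, with $\xi=|y|/\|w\|$ and $\xi=|x|/\|w\|$ respectively. A trial multiplies the active coordinate by $1-\tau$, where

$$\tau=\frac{\psi(\xi)}{\xi(1+\mu)}. \tag{22}$$

By (4), it is accepted exactly when $\tau<1.8$.

We construct compact intervals $[0,\eta_0]=\mathcal I_0\supset\mathcal I_1\supset\cdots$ with the following properties for $\eta\in\mathcal I_k$.

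- Epochs $0,\dots,2k$ have no degenerate trial, their damping values do not depend on $\eta$, and $d_{2k}$ is horizontal.
- The point $w_{2k+1}=(x,y)$ is continuous in $\eta$, with $\frac12(1+2^{-k})x_1\le x\le x_1$ and $|y|\le\eta_0$.
- The coordinate $y$ vanishes somewhere on $\mathcal I_k$, but not identically.

These hold for $k=0$. Given $\mathcal I_k$, choose a half-open subinterval on which $y\ne0$ and $y$ tends to zero at the omitted endpoint. On it, $\xi=|y|/\|w\|$ takes all sufficiently small positive values. Since $q=\infty$ and $\psi\le1$, the continuous function $\psi(\xi)/\xi$ is unbounded there.

From the geometric sequence of damping values available at epoch $2k+1$, choose

$$\mu\ge\max\{20\cdot2^{k+2},\,10\mu_{\min}\}$$

so large that (22) is below one somewhere on this subinterval. By continuity, there is a compact subinterval $\mathcal I_{k+1}$ that (22) maps onto $[1,3/2]$.

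For $\eta\in\mathcal I_{k+1}$, every earlier trial of that epoch has $\tau\ge(1+\mu)/(1+\mu/10)>1.8$ and is rejected. The trial at $\mu$ is accepted. It multiplies $y$ by a factor that ranges over $[-1/2,0]$, so the new $y$ vanishes somewhere but not identically.

At epoch $2k+2$ we have $|y|\le x$, so $\xi\ge1/2$. The first trial uses $\mu/10$ and has $\tau\le20/\mu\le2^{-k-2}$. It is accepted and lowers $x$ by at most $2^{-k-2}x_1$. This completes the induction.

For $\eta\in\bigcap_k\mathcal I_k$, the run is infinite and has no degenerate trial. Its second coordinate tends to zero, and its first decreases to a limit $x_\infty\ge x_1/2$. The gradient at the limit is $(x_\infty,0)\ne0$. ∎

*Corollary 1:* Let $0<c\le1$ and $a\ge0$. The rule $\delta P=c\,\xi^a\sqrt{I_{GG}}$ gives $g_t\to0$ on every regular problem if and only if $a\ge1$. The published rule is the case $a=0$.

The first $T$ epochs contain at most $2T+\log_{10}(\mu_{T-1}/\nu)$ trials. Hence (15) and (20) also give $O(\varepsilon^{-2})$ evaluations. This order is optimal among dimension-free bounds, in the case of (20) when $\mu_{\min}>0$. Indeed, by [16], any deterministic first-order method started at zero needs $\Omega(L\Delta\varepsilon^{-2})$ evaluations on some function $F$ with $L$-Lipschitz gradient and $F(0)-\inf F\le\Delta$. The scalar residual $r=\sqrt{2(F-F(0)+2\Delta)}$ carries the same information and has $E_0=2\Delta$ and $\|J\|^2=\|g\|^2/(2E)\le L$.

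Global bounds on the derivatives are not needed for the next result.

*Theorem 3:*

1) Let $q<\infty$, $\mu_{\min}>0$, and $r$ be analytic. Then every epoch of OLMAM($\psi$) ends. Either $\|w_t\|\to\infty$, or $w_t$ converges to a stationary point along a path of finite length.

2) Let $\psi(\xi)=c\xi$ with $0<c\le1$. Suppose that $r\in C^2$, $r(w^*)=0$ and $G^*=G(w^*)\succ0$. Every run started close enough to $w^*$ converges to it without rejecting a trial. The errors $e_t=w_t-w^*$ satisfy, for some constant $C$,
$$\|e_{t+2}\|_{G^*}\le\big(1-c+C(\|e_t\|+\mu_t)\big)\|e_t\|_{G^*}. \tag{23}$$
In particular, the convergence is two-step superlinear when $c=1$ and $\mu_{\min}=0$.

*Proof:* For part 1, note that $I_{GG}\le\|r_t\|^2\le2E_0$. Every trial therefore has length at most $D=\sqrt{2E_0/\mu_{\min}}$. Inequality (21), with a local Lipschitz constant, shows that each epoch ends.

Let $w^*$ be an accumulation point, and let $L$ and $M$ bound $\|H\|$ and $\|J\|$ on the ball of radius $1+2D$ about it. If $\|w_t-w^*\|\le1$, all trial points of epochs $t$ and $t+1$ lie in that ball. Thus (5) holds with $\mu_*=qL$, and Lemma 2 applies with

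$$\beta=\mu_t/10,\qquad \kappa=10+10(M^2+10qL)/\mu_{\min}.$$

Since $\|d_t\|\le\|g_t\|/\mu_t$, there is a fixed $\gamma>0$ with

$$E_t-E_{t+2}\ge\gamma\|g_t\|^2/\mu_t\ge\gamma\|g_t\|\|d_t\|.$$

Lemma 1 gives convergence with finite length. Then $\mu_t$ is bounded by (5), and the last display gives $g_t\to0$.

For part 2, we have $H(w^*)=G^*$. Take a small ball about $w^*$ such that

$$\tfrac12G^*\preceq H(w')\preceq\tfrac32G(w)$$

for all $w,w'$ in it. There $E$ is comparable to $\|w-w^*\|^2$, and trial steps are $O(\|e_t\|)$. A trial that stays in the ball satisfies $R(d)\le\frac34\|d\|_B^2=\frac34c|g_t^Td|$ and is accepted. Since $E$ decreases, induction shows that a run started close enough to $w^*$ stays in the ball and rejects no trial. Lemma 2 gives $g_t\to0$, and hence $e_t\to0$.

Write $\simeq$ for equality up to $O\big((\|e_t\|+\mu_t)\|e_t\|\big)$. Both $B_t$ and $B_{t+1}$ equal $G^*+O(\|e_t\|+\mu_t)$, so the LM steps satisfy $p_t\simeq-e_t$ and $p_{t+1}\simeq-e_{t+1}$.

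Let $\Pi$ be the $G^*$-orthogonal projector onto the line through $d_t$. By (10), $d_t$ is $c$ times the $B_t$-orthogonal projection of $p_t$ onto this line, and the same is true without momentum. Hence $d_t\simeq-c\Pi e_t$. If the next trial is nondegenerate, then

$$d_{t+1}\simeq-c(I-\Pi)e_{t+1}=-c(I-\Pi)e_t,$$

so $e_{t+2}\simeq(1-c)e_t$. If it is degenerate, then $e_{t+2}\simeq(1-c)(I-c\Pi)e_t$. Both cases give (23). When $\mu_{\min}=0$, we have $\mu_t=10^{-t}\nu$. ∎

## VI. Nonconvergence Results

The counterexample of Theorem 2 required a carefully chosen parameter. For the published rule $\psi\equiv c$, which we assume throughout this section, no such tuning is needed.

When the previous step is almost parallel to the gradient, the conjugate direction has a very small slope, and (4) can be met only by a large increase of $\mu$. The next direction is useful, but it inherits this damping. The next lemma shows that the effect can repeat forever, with a finite total displacement. It resembles the jamming of feasible direction methods [17]. We write $z_t=d_t/\|d_t\|$.

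*Lemma 3:* Given $0<h\le L$ and $0<c\le1$, there are $\eta_0,C_0>0$ with the following property. Let $r\in C^2$, $\Gamma=\|g_1\|>0$ and $a=g_1/\Gamma$. Let $\Omega$ be the closed ball of radius $c\Gamma/\lambda_{\min}(G_1)$ about $w_1$. Suppose that on $\Omega$ the matrices $G$ and $H$ have eigenvalues in $[h,L]$ and are $(L/\Gamma)$-Lipschitz.

Let $\eta$ be the largest of the distances of $z_0$, $G_1a$ and $H_1a$ from the line $\mathbb Ra$. If $\eta\le\eta_0$, then, up to the first degenerate trial if there is one,

$$\sum_{t\ge1}\|d_t\|\le C_0\eta\Gamma,\qquad \|g_t\|\ge\Gamma/2\quad(t\ge1). \tag{24}$$

Over the same range, $a^Tz_t=O(\eta)$ for odd $t$, and $z_t=-a+O(\eta)$ for even $t\ge2$. At these even epochs no trial is degenerate, and $g_t$ is not parallel to $d_{t-1}$.

*Proof:* Replacing $r(w)$ by $r(\Gamma w)/\Gamma$ rescales the iterates and preserves the damping values, so we assume $\Gamma=1$. All constants in $O(\cdot)$ depend only on $h,L,c$, and $\eta_0$ is chosen small in terms of them.

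The radius of $\Omega$ is at least $c/L$. Points within $O(\eta)$ of $w_1$ therefore lie in $\Omega$ and satisfy

$$g=a+O(\eta),\qquad G=G_1+O(\eta),\qquad H=H_1+O(\eta). \tag{25}$$

Put $s_t=\|d_t\|$ and $\alpha_t=-g_t^Tz_t>0$. For $w_t\in\Omega$, (3) and (11) give

$$\frac{c\|g_t\|}{\mu_t+L}\le s_t\le\frac{c\|g_t\|}{\mu_t+\lambda_{\min}(G_t)}. \tag{26}$$

In particular $w_2\in\Omega$. Moreover,

$$B_1z_0=\pm(\mu_1+a^TG_1a)a+O((1+\mu_1)\eta).$$

Since $z_1^TB_1z_0=0$, it follows that $\alpha_1\le C_1\eta$ with $C_1=C_1(h,L)$. Set $C_0=240C_1/h$.

We prove by induction that each accepted step with odd index $t$ satisfies

$$w_{t+1}\in\Omega,\qquad s_{j+1}\le11s_j\ \ (j<t\text{ odd}),\qquad \alpha_t+\frac h{20}\sum_{j<t,\ j\text{ odd}}s_j\le C_1\eta. \tag{27}$$

The case $t=1$ has been shown. Assume (27) for some odd $t$. Statements about later steps apply as far as those steps exist.

*Step lengths.* By (27), $\|w_t-w_1\|\le C_0\eta$, so $a^Tz_t=O(\eta)$. The segment from $w_t$ to $w_{t+1}$ lies in $\Omega$, and (4) gives $s_t<1.8\alpha_t/h=O(\eta)$. Then (26) yields $1/\mu_t\le(1+O(\eta))s_t/c$. The damping falls by at most a factor of ten per epoch, so (25) and (26) give

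$$s_{t+1}\le11s_t,\qquad s_{t+2}=O(s_t),\qquad \mu_{t+1}^{-1},\ \mu_{t+2}^{-1}=O(s_t). \tag{28}$$

Thus $w_t,\dots,w_{t+3}$ are within $O(\eta)$ of $w_1$. Only the last inequality of (27) remains to be proved at $t+2$.

*Epoch $t$ reduces the small slope.* Put $k=z_t^TH_1z_t\ge h$ and $\alpha'=g_{t+1}^Tz_t$. By (4) and (25),

$$2\alpha_t\ge\left(\tfrac{10}9k-O(\eta)\right)s_t,\qquad \alpha'=-\alpha_t+(k+O(\eta))s_t.$$

It follows that $-\alpha'\le\alpha_t-(k-O(\eta))s_t$ and $\alpha'\le\alpha_t-(k/9-O(\eta))s_t$. Hence

$$|\alpha'|\le\alpha_t-\tfrac h{10}s_t. \tag{29}$$

*Epoch $t+1$ moves almost along $-a$.* Every trial of this epoch has $\mu\ge\mu_t/10$, and so $\mu p=-a+O(\eta)$. Since $a^Tz_t=O(\eta)$, neither $p$ nor $g_{t+1}$ is parallel to $z_t$. Put $N=I+G_{t+1}/\mu_{t+1}$. By (10), $d_{t+1}$ is a positive multiple of

$$v=-N^{-1}g_{t+1}+\zeta z_t,\qquad \zeta=\frac{\alpha'}{z_t^TNz_t}.$$

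Here $|\zeta|\le|\alpha'|=O(\eta)$ and $N=I+O(s_t)$. Therefore $v$ and $z_{t+1}$ both equal $-a+O(\eta)$.

*The small slope is not restored.* Put $z=z_{t+2}$. Conjugacy gives

$$z^T(I+G_{t+2}/\mu_{t+2})v=0, \tag{30}$$

so $z^Ta=O(\eta)$. By (25) and the definition of $\eta$, both $z^TGv$ and $z^THv$ are $O(\eta)$ on the segment from $w_{t+1}$ to $w_{t+2}$. Using (28) and (30), we obtain

$$z^TNv=z^T\left(\frac{G_{t+1}}{\mu_{t+1}}-\frac{G_{t+2}}{\mu_{t+2}}\right)v=O(\eta s_t),\qquad z^T(g_{t+2}-g_{t+1})=O(\eta s_t).$$

Since $g_{t+1}=-Nv+\zeta Nz_t$, these estimates and (29) give

$$\alpha_{t+2}\le|\alpha'|\,\|N\|+O(\eta s_t)\le|\alpha'|+O(\eta s_t)\le\alpha_t-\tfrac h{20}s_t.$$

This completes the induction.

Because $hs_t/20\le\alpha_t$, (27) bounds the total length of the odd steps by $20C_1\eta/h$. Together with (28) and (25), this proves (24). ∎

*Theorem 4:* Let $n\ge2$, $r\in C^3$, $r(w^*)=0$ and $G^*=G(w^*)\succ0$. Fix $0<c\le1$ and $\nu>0$. There are $\rho>0$ and an open cone $\mathcal C\subset\mathbb R^n\setminus\{0\}$, containing all eigenvectors of $G^*$, with the following property. If $w_0-w^*\in\mathcal C$ and $\|w_0-w^*\|<\rho$, then

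$$\|g_t\|\ge\|g_1\|/2>0\qquad(t\ge1)$$

up to the first degenerate trial, if there is one. For each $\lambda>0$, one can take $\mathcal C=\mathbb R^n\setminus\{0\}$ whenever $G^*$ is sufficiently close to $\lambda I$.

*Proof:* Put $e=w_0-w^*$ and $S=c(G^*+\nu I)^{-1}G^*$. Both $S$ and $I-S$ are positive definite. The first trial has $R(d)\le(\frac12+O(\|e\|))\|d\|_B^2$ and $\|d\|_B^2=c|g_0^Td|$, so it is accepted for small $e$. Hence

$$d_0=-Se+O(\|e\|^2),\qquad g_1=G^*(I-S)e+O(\|e\|^2),$$

and $G_1,H_1=G^*+O(\|e\|)$.

Choose $h>0$ and $L$ with $hI\prec G^*\prec LI$. As $e\to0$, the ball $\Omega$ shrinks to $w^*$ and $\Gamma\to0$, so the spectral and Lipschitz hypotheses of Lemma 3 hold.

Let $\bar\eta(e)$ be the value of $\eta$ obtained by dropping the error terms above. It is a continuous function of $e/\|e\|$, it vanishes at the eigenvectors of $G^*$, and $\eta-\bar\eta(e)\to0$ uniformly in the direction of $e$. Take $\mathcal C=\{\bar\eta<\eta_0/2\}$ and apply Lemma 3.

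Finally, $\bar\eta$ vanishes identically for $G^*=\lambda I$ and depends continuously on $G^*$. The constants $h$ and $L$ can be kept fixed near $\lambda I$, which gives the last assertion. ∎

Theorem 4 allows the run to reach a trial at which the published formulas are undefined, or an epoch that never ends. For the following network we exclude both events almost surely.

*Theorem 5:* Consider one sigmoid neuron with weight $x$ and threshold $y$, trained on input $1$ with target $1$ and input $-1$ with target $0$. Let $0<c\le1/8$ and $\nu>0$. For almost every $w_0$ in some neighborhood of the origin, the OLMAM run is infinite, has no degenerate trial, and converges to a nonstationary point. Both outputs remain in $(0.4,0.6)$ at every epoch.

*Proof:* With $\phi=\frac12(1-f)^2$ we have

$$E=\phi(x+y)+\phi(x-y),\qquad \phi'=-(1-f)f',\qquad \phi''=f'(1-f)(3f-1).$$

Since $\partial E/\partial x<0$ everywhere, no point is stationary.

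*Application of Lemma 3.* First let $w_0=0$. Then $g_0=(-1/4,0)$ and $G_0=I/8$, so the first trial is $(x_1,0)$ with $x_1=2c/(1+8\nu)<1/4$. It is accepted, because $\phi''\le1/12$ implies $H\preceq I/6$. At $w_1=(x_1,0)$,

$$a=(-1,0),\qquad G_1=2f'(x_1)^2I,\qquad H_1=2\phi''(x_1)I.$$

Thus $\eta=0$, and $\Omega$ has radius $c/f(x_1)\le1/4$. On the closed ball of radius $0.3$ about $w_1$ we have $x\pm y>-\ln2$, so $H\succ0$ there. Also $G\succ0$ everywhere.

By continuity, Lemma 3 applies with fixed $h$ and $L$ to all $w_0$ near zero, and $\eta\to0$ as $w_0\to0$. Since $f(1/4)<0.6$, (24) gives all the assertions for any such run that is infinite and has no degenerate trial.

*Reduction to countably many equations.* An epoch $t\ge1$ ends if $g_t$ is not parallel to $d_{t-1}$. Indeed, as $\mu\to\infty$ the trial step tends to zero, and its direction tends to a strict descent direction. By Lemma 3, the first degenerate trial or unending epoch must therefore have an odd index $t$, and at that index

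$$D:=\det\big(g_t,\ (I+\tau G_t)z_{t-1}\big)=0, \tag{31}$$

where $\tau$ is zero or the reciprocal of a trial damping value.

Write $(v_1,v_2)^\perp=(-v_2,v_1)$. The preceding steps are $d_0=-cB_0^{-1}g_0$ and

$$d_j=\sigma_j\,c\sqrt{g_j^TB_j^{-1}g_j}\ \frac{(B_jd_{j-1})^\perp}{\|(B_jd_{j-1})^\perp\|_{B_j}},\qquad 1\le j<t, \tag{32}$$

where $\sigma_j=\operatorname{sign}\det(d_{j-1},d_j)$. The even steps, including $d_0$, point almost along $-a$, and the odd steps are almost perpendicular to it. Hence $\sigma_{j+1}=-\sigma_j$ for odd $j$.

There are only countably many choices of $t$, $\tau$, damping values and signs. Fix one choice that obeys this sign relation, and use (32) as a definition, ignoring the acceptance test. Since $g$ never vanishes, $D$ becomes a real analytic function of $w_0$ on all of $\mathbb R^2$. Its zero set has measure zero unless $D\equiv0$.

*The function $D$ is not identically zero.* Let $w_0=(x,y)$, with $y$ fixed and $\epsilon=e^x\to0$. Near this point,

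$$E=1-2e^x\cosh y+O(\epsilon^2),\qquad G=O(\epsilon^2),$$

and the first expansion may be differentiated. Put $k=(\cosh y,\sinh y)$. Then $g_0=-2\epsilon k+O(\epsilon^2)$ and $z_0=-g_0/\|g_0\|+O(\epsilon^2)$. By (32),

$$z_j=\sigma_jz_{j-1}^\perp+O(\epsilon^2),\qquad \|d_j\|=c\|g_0\|/\mu_j+O(\epsilon^2).$$

The sign relation gives $z_j=z_0+O(\epsilon^2)$ for even $j$. Therefore

$$w_t-w_0=2\epsilon(A_0k+A_1k^\perp)+O(\epsilon^2),$$

where

$$A_0=c\sum_{j<t,\ j\text{ even}}\frac1{\mu_j}>0,\qquad A_1=c\sum_{j<t,\ j\text{ odd}}\frac{\sigma_j}{\mu_j}.$$

Up to $O(\epsilon^2)$, we have $H_0k=-2\epsilon(\cosh2y,\sinh2y)$ and $H_0k^\perp=-2\epsilon(0,1)$. Since $\det(g_0,z_0)=O(\epsilon^3)$,

$$D=\det\big(H_0(w_t-w_0),z_0\big)+O(\epsilon^3)=\frac{4\epsilon^2}{\|k\|}\,(A_0\sinh y+A_1\cosh y)+O(\epsilon^3).$$

As $A_0>0$, the leading coefficient is nonzero for some $y$. The exceptional starting points thus lie in a countable union of null sets. ∎

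In the experiments of [1], initial weights are uniform in $[-0.1,0.1]$, and outputs between $0.4$ and $0.6$ count as errors. Under that protocol, published OLMAM has a positive probability of never classifying either pattern of this linearly separable task.

The corrected rule $\psi(\xi)=c\xi$, with any $\mu_{\min}>0$, solves the task from every start near the origin. The problem is then regular, so Theorem 2 gives $\phi'(x_t\pm y_t)\to0$. The inequality $E_t\le E_0<1/2$ bounds $x_t\pm y_t$ from below. Both therefore tend to $+\infty$, and $E_t\to0$.

## VII. Conclusion

The convergence question for OLMAM raised in [1] has a negative answer, already for one sigmoid neuron. Exact conjugacy can nevertheless be kept. Among the step sizes (9), convergence on all regular problems holds precisely when $\psi(\xi)/\xi$ is bounded, and multiplying the published step by $\xi$ achieves this. For LMAM, the Wolfe curvature condition is unnecessary, and bounded conditioning is a consequence of the iteration whenever the residuals are analytic and the weights do not tend to infinity.

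Two cases are outside these results. Our positive theorems for OLMAM($\psi$) require a positive damping floor or a Jacobian of uniformly full column rank. For either algorithm, we make no claim about gradients along unbounded weight sequences unless the corresponding hypotheses of Theorem 1 or 2 hold.
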